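# A Polynomial Horizon for Near Reachability in Finite Homogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We consider a finite Markov decision process with time-invariant transition probabilities, controlled by deterministic Markov strategies and viewed as a deterministic system whose states are probability distributions. We ask how many periods are needed to come within $\epsilon$ of a distribution that can be reached at all. We prove that $(\mu\epsilon)^{-K}$ periods suffice, where $\mu\le 1/2$ is a lower bound on the positive transition probabilities and $K$ is computable from the number of states. No ergodicity or communication assumption is made. It follows that, for rational data, the distance from a target to the set of reachable distributions can be computed to any accuracy. It also follows that the state requirements of near reachability, whenever they hold, hold with a delay polynomial in $1/\epsilon$ and independent of the starting period. In contrast, no computable horizon exists when one strategy must serve two initial distributions.

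*Key words:* near reachability; Markov decision process; deterministic Markov strategy; reachable distributions; decidability

*MSC2020 subject classification:* Primary: 90C40; secondary: 60J10, 93B03

**1. Introduction.** A sequence of decision rules in a Markov decision process (MDP) determines a sequence of probability distributions over the states. Wachs, Schochetman, and Smith [16] take these distributions as the states of a deterministic problem, and prove that strongly efficient strategies are average optimal under a condition called *near reachability*. Apart from a requirement on costs, the condition says that from any feasible distribution at period $k$ one can come within $\epsilon$ of any feasible path of distributions after a delay $l_{k,\epsilon}$. They verify it when a coefficient of ergodicity is bounded away from one, in which case the delay is of order $\log(1/\epsilon)$. They also propose it as a way of relaxing such ergodicity assumptions.

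This raises a question: without ergodicity, how long can near reachability take? If the transition probabilities vary arbitrarily with time, there is no bound, because the system may be frozen for any length of time. We therefore take them to be time-invariant, as in the equipment replacement example of [16].

The difficulty is that strategies are deterministic, so the set $S_N$ of distributions feasible at period $N$ is generally far from convex. In the example just mentioned, the two decision rules transform the probability $s$ that the machine works into $1/3+s/3$ and $1/3+s/6$, and $S_N$ approaches a Cantor set. Without ergodicity, moreover, a strategy may accumulate arbitrarily small transfers of probability over an arbitrarily long time. For probabilistic automata, this phenomenon makes even approximate reachability undecidable (Madani et al. [14], Gimbert and Oualhadj [11]).

We show that MDPs behave differently. Every feasible distribution lies within $\epsilon$ of one that is feasible in at most $(\mu\epsilon)^{-K}$ periods, with $K$ computable from the number of states (Theorem 5.1). The reason is a dichotomy. Suppose that a strategy keeps several portions of probability nearly separate inside a communicating part of the MDP. If it keeps them exactly separate, long stretches of it can be deleted. If it lets a small positive amount pass between them, then their masses can be reset to any desired proportions, and the past need not be imitated at all. The resetting depends on the distribution being steered. This dependence is unavoidable, since for two initial distributions the approximation problem is undecidable (Theorem B.1).

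The closest earlier results rely on contraction, convexity, or a linear objective. Hartfiel [12] proves convergence of the sets $S_N$ under a scrambling condition. Chadha et al. [4] treat verification for MDPs with a unique compact invariant set of distributions. Gao et al. [10] study reachable distributions under randomized policies. Doyen et al. [7] decide whether the probability of a target set can be brought arbitrarily close to one, and Doyen and van den Bogaard [8] give explicit bounds for that problem. Exact questions about sequences of distributions are undecidable in general (Korthikanti et al. [13]), and are as hard as the Skolem problem already for Markov chains (Akshay et al. [1]). To our knowledge, no computable horizon was known for arbitrary targets under deterministic Markov strategies.

Several ideas are borrowed. Nearly separate portions of probability are a finite-horizon form of the jets in the decomposition-separation theorem (see Sonin [15]). The distinction between zero and small transfers is modeled on the leaks of Fijalkow et al. [9]. They obtain decidability by excluding leaks, whereas we use leaks as controls. Periodic sequences of supports are used in [7].

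Section 2 introduces the model and some estimates. Section 3 describes the structure of long decision sequences. In §4 we treat sequences that move no probability out of the communicating parts, and in §5 we treat the general case. Section 6 lists remaining questions. Appendix A proves a lemma on products of stochastic matrices, and Appendix B gives the construction with two initial distributions.

**2. The problem and some basic estimates.** Let $I=\{1,\dots,m\}$ be the set of MDP states, $D(i)$ the finite set of decisions at $i$, and $p(i,k:d)$ the transition probabilities. Let $\mu\in(0,1/2]$ be a lower bound on the positive ones. A *decision rule* selects one decision at each state, and a *strategy* is an infinite sequence of rules. Given an initial distribution $\sigma_0$, let $\sigma_j(x)$ be the distribution after $j$ periods of the strategy $x$.

A *word* $w$ is a finite sequence of rules, called its *letters*, and a *factor* is a consecutive part of a word. Let $|w|$ be the length of $w$ and $P_w$ the product of its transition matrices. Thus
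$$S_N=\{\sigma_0P_w:\ |w|=N\}.$$
We use the $\ell^1$ norm for row vectors and the largest row norm for matrices. Stochastic matrices do not increase distances, so the errors made in replacing several factors add. We write $J$ for an identity matrix and $e_j$ for a unit vector.

A *constant* is a positive number computable from $m$, and $C$ denotes constants that may change from line to line. We write $O(t)$ for a quantity of norm at most $\mu^{-C}t$, and $\operatorname{poly}(n)$ for a number at most $(n/\mu)^C$. The relation $t\ll s$ means $t\le(\mu s)^C$ for a sufficiently large constant $C$. Whenever we *choose* $t\ll s$, we take equality. The accuracy parameters $\eta,\zeta,\theta$ are always $\ll1$.

Put $q=(2^{m^2})!$. Two words are *similar*, written $w\sim w'$, if their lengths are congruent modulo $q$ and their matrices have the same zero pattern. Similarity is preserved by concatenation. Our first lemma allows a very small probability to be raised to a prescribed order of magnitude.

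**Lemma 2.1.** *Let $\lambda(w)=\sum_{i,k}c_{ik}P_w(i,k)$, with all $c_{ik}\ge0$. Suppose that $\lambda(z)\le t\le1$, and that $P_z(i,k)>0$ for some $(i,k)$ with $c_{ik}\ge1/m$. Then deleting letters from $z$ yields a word $z'\sim z$ with $\mu^Ct\le\lambda(z')\le t$.*

*Proof.* Let $n=q2^{m^2}$. If $|z|\ge n$, two prefixes of length at most $n$ are similar. Their positive entries lie in $[\mu^n,1]$. Hence replacing the longer by the shorter multiplies each entry of $P_z$ by at most $\mu^{-n}$. Repetition leads to a word shorter than $n$, for which $\lambda\ge\mu^n/m$. Stop at the first word with $\lambda\ge\mu^nt/m$. □

An *end component* (de Alfaro [5]) is a set of states, with a nonempty set of decisions at each, that is closed and strongly connected under those decisions. The maximal ones are disjoint, and we call them *components*. A decision is *internal* if it belongs to a component. All other decisions, including those at states outside the components, are *exits*. A word is *internal* if it uses internal decisions at all states of the components. Let $w^\circ$ be the internal word obtained from $w$ by replacing its exits at those states with fixed internal decisions.

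A *lane* is a cyclic class of the transition graph of a component. An internal word sends distinct lanes into distinct lanes, in a way that depends only on its length. It sends each lane into itself if $q$ divides the length. Because decisions are chosen state by state, internal words of equal length, one for each lane, can be *run in parallel* as a single word.

Let $f(\sigma,w)$ be the expected number of exits taken under $w$ from $\sigma$.

**Lemma 2.2.** *We have $f(\sigma,w)=O(\|\sigma P_w-\sigma\|)$. If $i$ lies in a component $M$, then $f(e_i,w)=O(P_w(i,I\setminus M))$. Moreover, $\|\sigma P_w-\sigma P_{w^\circ}\|\le2f(\sigma,w)$.*

*Proof.* Regard each component, and each remaining state, as a node. Every nonempty set $Y$ of nodes contains a node all of whose exits leave $Y$ with positive probability. Otherwise, choose at each node an exit that stays in $Y$. A closed, strongly connected part of the resulting graph would give an end component containing an exit, which is impossible.

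Removing such nodes successively, we can number the nodes so that every exit at node $k$ leads to a smaller number with probability at least $\mu$. On node $k$, put
$$\varphi=(2/\mu)^m\bigl(1-(\mu/2)^k\bigr).$$
Internal decisions preserve $\varphi$, and every exit lowers its expectation by at least one. Thus $f(\sigma,w)\le(\sigma-\sigma P_w)\varphi$, which gives the first two claims. For the third, couple the two processes until the first exit. □

Finally, we measure how many independent directions a word retains. For a stochastic matrix $P$, possibly rectangular, let $d_k(P)$ be the norm of its matrix of $k\times k$ minors, or zero if there are none. Expansion of the determinants and the Cauchy–Binet formula give
$$d_k(P)\le1,\qquad d_k(PP')\le d_k(P)d_k(P').$$
Also, $d_k$ is $k$-Lipschitz. Write $d_k(w)=d_k(P_w)$. Passing to a factor cannot decrease $d_k$.

A *$k$-piece* is a single letter or a word with $d_k\ge1/2$. Let $|w|_k$ be the least number of $k$-pieces whose concatenation is $w$. Then $|w|_1\le1$ and $|w|_{m+1}=|w|$. By cutting a word each time $d_k$ of the current factor falls below a threshold, we obtain the following.

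(P1) If $d_k(w)\ge t$, then $|w|_k=O(1+\log(1/t))$.

(P2) A $k$-piece is a concatenation of $O(1/\eta)$ letters and words with $d_k\ge1-\eta$.

**3. Frames and loops.** We next show that long words contain factors that act almost as projections.

**Definition 3.1 (Frame).** A *$\theta$-frame of rank $r$* is a nonempty word $u$, of length divisible by $q$, together with distributions $\pi_1,\dots,\pi_r$. Their supports $R_1,\dots,R_r$ are disjoint, and each lies in a lane. With $\Pi$ denoting the matrix with rows $\pi_j$, we require:

(i) $\|P_u-H\Pi\|\le\theta$ for a stochastic matrix $H$ whose rows indexed by $R_j$ equal $e_j$;

(ii) the rows of $P_{u^\circ}$ indexed by $R_j$ are within $\theta$ of $\pi_j$ and are positive on $R_j$.

We speak of a frame *on the lane $L$* if $u$ is internal, all supports lie in $L$, and (i) is required only for the rows in $L$.

**Lemma 3.1.** *There is an integer $n(\theta)=\operatorname{poly}(1/\theta)$, at least two, with the following property. If $d_r(w)\ge1/2$ and $|w|_{r+1}\ge n(\theta)$, then some factor $u$ of $w$ is a $\theta$-frame of rank $r$ with $uu\sim u$.*

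The proof is in Appendix A. A frame keeps its $r$ portions of probability approximately separate. The next lemma lets us keep them exactly separate for as long as we wish.

**Lemma 3.2.** *For a $\theta$-frame $u$, there are internal words $a,\ell,b$, with $|a|=|\ell|=q$ and $|b|=2|u|$, that satisfy the following. Let $U_j$ be the support of $\pi_jP_a$. The set reached from $U_j$ by $\ell$ is $U_j$. The rows of $P_b$ indexed by $U_j$ equal $\pi_j+O(\theta)$ and are positive on $R_j$.*

*Proof.* Write $u^\circ=a_0\ell_0b_0$, where $\ell_0$ is nonempty, $|a_0\ell_0|\le2^{m^2}$, and $a_0$ and $a_0\ell_0$ have the same zero pattern. Insert $2q/|\ell_0|$ further copies of $\ell_0$, and write the result as $a\ell b_1$ with $|a|=|\ell|=q$. Then $a\sim a\ell$, which proves the first claim.

Entrywise, $P_{a\ell b_1}\le\mu^{-q}P_{u^\circ}$. Each state of $U_j$ is reached by $a\ell$ from some state of $R_j$ with probability at least $\mu^{2q}$. Hence $b_1$ takes it into $R_j$ with probability $1-O(\theta)$. Put $b=b_1u^\circ$. □

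Define *tube $j$* to be the set of pairs $(i,s\bmod q)$ such that $i$ is reached from $U_j$ by the first $s$ letters of $\ell\ell\ell\cdots$. The $U_j$ are disjoint, and therefore so are the tubes. Suppose that an internal word $g$, of length divisible by $q$, uses the decisions of $\ell\ell\ell\cdots$ on tube $j$. Then $agb$ takes every state of $R_j$ to $\pi_j+O(\theta)$, however long $g$ is. We use this in two ways.

*Holding.* The words $a\ell^nb$ preserve every $\pi_j$ up to $O(\theta)$. Their lengths cover all multiples of $q$ from $2|u|+q$ onward.

*Gathering.* Let $B$ be a nonempty set of indices whose supports lie in one lane $L$. Consider the pairs $(i,s\bmod q)$ accessible from $L\times\{0\}$ by internal transitions. They form a strongly connected graph, because the period of the component divides $q$. On the tubes of $B$, use the decisions of $\ell$. Elsewhere, use a decision that begins a shortest path to these tubes. In any $mq$ periods the tubes are entered with probability at least $\mu^{mq}$. Take $g$ to be $O(\log(1/\theta))$ periods of this rule. Then $u_B=agb$ is an $O(\theta)$-frame on $L$ with distributions $\pi_j$, $j\in B$.

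**Lemma 3.3.** *Let $N(\theta)=n(\theta)^m$. Every word of length at least $N(\theta)$ contains a $\theta$-frame within its first $N(\theta)$ letters. By inserting an internal word, it can be lengthened by any multiple of $q$ that is at least $3N(\theta)$, with a change of $O(\theta)$ in its matrix.*

*Proof.* If $w$ contains no $\theta$-frame, Lemma 3.1 gives $|w|_{r+1}\le(n(\theta)-1)|w|_r$ for every $r$. Hence $|w|<N(\theta)$. For the second claim, insert a holding word after the frame. □

**Definition 3.2 (Loop).** Fix $r$ and $\theta\le\eta$. A *loop* is a word $uyu'$ such that $q$ divides $|y|$ and:

(i) $u$ and $u'$ are $\theta$-frames of rank $r$, with matrices $H,\Pi$ and $H',\Pi'$, and with the same ordered list of supports;

(ii) $|u|_{r+1}$ and $|u'|_{r+1}$ are at most $n(\theta)$;

(iii) $G\equiv\Pi P_yH'=J+O(\eta)$.

We call $y$ the *middle* of the loop. Since $\Pi H'=J$,
$$P_{uyu'}=HG\Pi'+O(\theta),\qquad P_{uu'}=H\Pi'+O(\theta).\tag{1}$$

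**Lemma 3.4.** *A word $w$ with $d_r(w)\ge1-\eta$ contains a family of at most $C$ disjoint loops with the following properties. Deleting the middles of any of them gives a word similar to $w$. Deleting all the middles gives a word $w^-$ with $|w^-|_{r+1}\le Cn(\theta)$.*

*Proof.* Cut $w$ into consecutive factors with $|\cdot|_{r+1}=n(\theta)$ and a smaller remainder. In each full factor, select a frame $u_s$ by Lemma 3.1. For $s<t$, let $G_{st}=\Pi_sP_yH_t$, where $y$ is the factor between $u_s$ and $u_t$. Then
$$|\det G_{st}|\ge d_r(u_syu_t)-O(\theta)\ge1-O(\eta).$$
By Hadamard's inequality, every row of the stochastic matrix $G_{st}$ has Euclidean norm $1-O(\eta)$, and hence has an entry $1-O(\eta)$. The determinant forces these entries into distinct columns. Number the distributions of each frame so that $G_{1t}=J+O(\eta)$. Since $G_{1t}=G_{1s}G_{st}+O(\theta)$, every $G_{st}$ then equals $J+O(\eta)$.

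Color each frame by its ordered supports and by the similarity class of the prefix of $w$ that ends with it. There are at most $C$ colors. Start at the first frame and find the last frame of its color. If the two are distinct, they bound a loop. Continue from the frame that follows. No color is used twice, which bounds both the number of loops and $|w^-|_{r+1}$.

Let $uyu'$ be one of these loops, and let $w_0$ be the prefix ending with $u$. Then $w_0\sim w_0yu'$, so
$$w_0u'\sim w_0yu'u'\sim w_0yu'.$$
Thus middles can be deleted, from right to left, without changing the similarity class. □

By (P2), every $r$-piece is therefore a concatenation of $O(1/\eta)$ loops and words with $|\cdot|_{r+1}\le Cn(\theta)$. Deleting one middle causes an error of $O(\eta)$, which is too large to incur $O(1/\eta)$ times. The next two sections deal with this.

**4. Internal words.** Until Theorem 4.1, all words are internal and act on one lane. Thus $P_w$ denotes the block from the lane occupied at the start of $w$ to the lane occupied at its end. Similarity, pieces, and frames refer to these blocks. The proofs of Lemma 2.1 and of the lemmas of §3 apply to them without change.

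Let $u$ be a frame on $L$. A word *connects* $j$ to $l$ if its matrix has a positive entry in $R_j\times R_l$. If $w$ connects $j$ to $l$ and $w'$ connects $l$ to $k$, then $wuw'$ connects $j$ to $k$.

**Definition 4.1 (Leak).** A *$\zeta$-leak* for the frame is an internal word $z$, of length divisible by $q$, that connects two distinct indices and satisfies $(\pi_jP_z)(R_j)\ge1-\zeta$ for every $j$.

Let $\Delta$ be the simplex of distributions on $\{1,\dots,r\}$. The following lemma says that a single leak gives control over all the masses.

**Lemma 4.1.** *Let $u$ be a $\theta$-frame on $L$, with $\theta\ll\zeta$. Suppose that it has a $\zeta$-leak $z$, or that $r=1$ (in which case put $|z|=0$). Then, from every distribution on $L$ and for every $\xi\in\Delta$, one can reach $\xi\Pi+O(\zeta)$ by an internal word whose length is divisible by $q$ and is at most $(|u|+|z|)\operatorname{poly}(1/\theta)$.*

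*Proof.* Call $\xi$ *attainable* if the conclusion holds for it. We use induction on $r$. For $r=1$, apply $u$. Now let $r\ge2$. Write $F_k=\{\xi\in\Delta:\xi_k=0\}$, and let $u_k$ be the gathering frame for all indices except $k$. By induction, $F_k$ is attainable if $r=2$, or if $u_k$ has an $O(\zeta)$-leak of length $(|u|+|z|)\operatorname{poly}(1/\theta)$.

*Step 1: normalizing the leak.* Apply Lemma 2.1 to $uz$, taking for $\lambda(w)$ the sum of the off-diagonal entries of $\Pi P_wH$. Its hypothesis holds because, for some $j\ne l$, the word $uz$ leads to $R_l$ from every state of $R_j$, including one of weight at least $1/m$. Rename the resulting word $z$. The stochastic matrix $Q=\Pi P_zH$ then has off-diagonal sum $\lambda$ with $\mu^C\zeta\le\lambda=O(\zeta)$. With $v=zuu$,
$$\xi\Pi P_{v^n}=\xi Q^n\Pi+O(n\theta).\tag{2}$$
We use (2) only for $n=\operatorname{poly}(1/\zeta)$, so its error is $O(\zeta)$.

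Say that $j$ *leaks to* $l\ne j$ if $zu$ connects $j$ to $l$. If it does not, then $Q_{jl}\le\theta$. In particular, some index leaks.

*Step 2: from the facets to the simplex.* Suppose that every facet is attainable. Hadamard's inequality gives $|\det Q|\le(1-\lambda/r)^{1/2}$. Hence, for some $n=\operatorname{poly}(1/\zeta)$, the set $\Delta Q^n$ has smaller volume than $(1-\zeta)\xi+\zeta\Delta$. Choose $\xi'$ in the latter set but not in the former.

The sets $\Delta Q^s$ are nested, so $\xi'=\xi''Q^s$ for some $s<n$ and some $\xi''\in\Delta\setminus\Delta Q$. The vector $\xi''Q^{-1}=\xi''+O(\zeta)$ has a negative coordinate. Therefore $\xi''$ is within $O(\zeta)$ of a facet, and (2) shows that $\xi$ is attainable. This settles the case $r=2$.

If only one index $j$ leaks, the facets $F_k$ with $k\ne j$ suffice. In that case the rows of $Q$ other than $j$ are those of $J$, up to $O(\theta)$. Row $j$ is $(1-\lambda')e_j+\lambda'\nu$, where $\nu\in F_j$ and $\lambda/2\le\lambda'\le\lambda$. Take the largest $s$ with $\xi-s\nu\ge0$. Then $\xi-s\nu+se_j$ lies in some $F_k$ with $k\ne j$. Repeating $v$ moves the mass at $j$ toward $\nu$ in steps of size $O(\zeta)$. It passes within $O(\zeta)$ of $\xi$ after at most $\operatorname{poly}(1/\zeta)$ steps.

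*Step 3: attaining the facets when $r\ge3$.* Say that $k$ *drains to* $l\ne k$ if some path of internal transitions from $U_k\times\{0\}$ first meets the tubes other than $k$ in tube $l$. Every index drains to some index. Following such a path, while using $\ell$ on the tubes other than $k$, gives a *draining word* $agb$. It connects $k$ to $l$ and preserves each $\pi_i$, $i\ne k$, up to $O(\theta)$. If $k$ drains only to $l$, then $u_k$ takes $\pi_k$ to $\pi_l+O(\theta)$.

Suppose that $j$ leaks and that $k\ne j$. If $j$ leaks to an index other than $k$, then $zu$ is an $O(\zeta)$-leak for $u_k$. If $j$ leaks to $k$ and $k$ drains to an index other than $j$, then $v$ followed by a draining word is such a leak. Thus $F_k$ is attainable unless
$$j\text{ leaks only to }k,\quad\text{and}\quad k\text{ drains only to }j.\tag{3}$$

If (3) holds, then $j$ drains to some $l\notin\{j,k\}$. To see this, take a path from tube $j$ up to its first meeting with a tube other than $j$ and $k$. Consider its last point in tube $j$ or tube $k$. That point is accessible within its own tube from $U_j\times\{0\}$ or $U_k\times\{0\}$, respectively. It cannot lie in tube $k$, because $k$ drains only to $j$.

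Suppose first that at least two indices leak, and fix $k$. Condition (3) holds for at most one $j$. So $F_k$ is attainable unless the leaking indices are exactly $j$ and $k$, and (3) holds. In that case (3) fails with $j$ and $k$ interchanged, by the preceding paragraph. Hence $F_j$ is attainable. Applying $u_k$, which moves the mass of $k$ to $j$, shows that $F_k$ is attainable as well.

Suppose finally that only $j$ leaks. By Step 2, we need only consider a facet $F_k$, $k\ne j$, for which (3) holds. For some $n=\operatorname{poly}(1/\zeta)$, the word $v^n$ moves all but $O(\zeta)$ of the mass of $j$ to $k$. It fixes the other masses up to $O(\zeta)$, and it still connects $j$ to itself. Follow it by a word draining $j$ to some $l\notin\{j,k\}$, and then by $u_k$, inserting $u$ between these words. The last step returns the mass stored at $k$ to $j$. The composite is thus an $O(\zeta)$-leak for $u_k$ that connects $j$ to $l$. □

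We now formulate the dichotomy described in §1. A nonempty word $w$ is *$(\epsilon,N)$-compressible* if there is $w'\sim w$ with $1\le|w'|\le N$ and $\|P_w-P_{w'}\|\le\epsilon$. It is *$(\epsilon,N)$-free* if, for all distributions $\sigma,\tau$ on its starting lane, there is $w'$ with
$$|w'|\le N,\qquad |w'|\equiv|w|\pmod q,\qquad\|\tau P_{w'}-\sigma P_w\|\le\epsilon.$$
It is *$(\epsilon,N)$-good* if it has either property.

Adding a prefix to a free word preserves freeness, with $N$ increased by $q$. A concatenation of $n$ words that are $(\epsilon,N)$-good is $(n\epsilon,nN+q)$-good, and it is free if one of them is free. Indeed, use the last free factor, if any, and compress the factors after it.

**Lemma 4.2.** *For $0<\epsilon<1$, every nonempty internal word on a lane is $(\epsilon,\operatorname{poly}(1/\epsilon))$-good.*

*Proof.* We prove this for $r$-pieces by downward induction on $r$. The $(m+1)$-pieces are letters, and every word is a $1$-piece.

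Choose $\theta\ll\eta\ll\epsilon$. By the induction hypothesis and concatenation, every word with $|\cdot|_{r+1}=\operatorname{poly}(1/\theta)$ is $(\theta,\operatorname{poly}(1/\theta))$-good.

Decompose the $r$-piece $w$ by (P2) and Lemma 3.4. Call a loop $uyu'$ *tight* if $yu'$ connects no two distinct indices. For a tight loop, $\Pi P_{yu'}=G\Pi'+O(\theta)$ implies $G=J+O(\theta)$. By (1), deleting its middle costs only $O(\theta)$. If all loops are tight, then $w$ is similar to, and within $O(\theta/\eta)$ of, a word with $|\cdot|_{r+1}=\operatorname{poly}(1/\theta)$. Hence $w$ is good.

Otherwise, let $v=uyu'$ be the last loop that is not tight, and delete the middles of the later loops. It suffices to show that $v$ is $(O(\eta),\operatorname{poly}(1/\theta))$-free.

Since $d_r(v)\ge1-\eta$, Lemma 3.4 applies to $v$ itself. Together with (1), it gives $v^-\sim v$ with
$$P_{v^-}=P_v+O(\eta),\qquad |v^-|_{r+1}\le Cn(\theta).$$
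Both $v^-$ and $u'$ are good. If either is free, so is $v$. If both are compressible, compress them. From $u'$ we obtain an $O(\theta)$-frame with matrix $\Pi'$. From $v^-$ we obtain an $O(\eta)$-leak for that frame, by (1) and because the zero pattern of $v$ has been preserved. Both words have length $\operatorname{poly}(1/\theta)$.

By Lemma 4.1, every $\xi\Pi'$ can now be reached within $O(\eta)$ from every distribution on the lane. Every $\sigma P_v$ is within $\theta$ of such a point, so $v$ is free. □

We return to matrices on all of $I$ for the main result of this section.

**Theorem 4.1 (Shortening Internal Words).** *For every internal word $w$, distribution $\sigma$, and $0<\epsilon<1$, there is an internal word $w'$ with $|w'|=\operatorname{poly}(1/\epsilon)$, $|w'|\equiv|w|\pmod q$, and $\|\sigma P_w-\sigma P_{w'}\|\le\epsilon$.*

*Proof.* Choose $\theta\ll\epsilon$. We may assume that $w=w_1w_2w_3$, with $|w_1|=\lceil1/\theta\rceil$ and $|w_2|=N(\theta)$. The probability of being outside the components is nonincreasing, and its sum over time is $O(1)$ by Lemma 2.2. After $w_1$ it is therefore $O(\theta)$.

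For each lane separately, use Lemma 4.2 to replace $w_3$ by a word of congruent length $\operatorname{poly}(1/\theta)$ that has the same effect, within $\theta$, on the mass of that lane. Keep $w_2$ in front of each replacement, and equalize the lengths by Lemma 3.3. Run the resulting words in parallel after $w_1$. □

**5. The general case.** A loop may also move probability through a very large number of very small exits. We replace these by polynomially many larger ones. By Theorem 4.1, internal words of any length are now at our disposal.

We first choose the accuracies. For each similarity class of internal words and each nonempty $Z\subseteq I\times I$, consider the infimum, over the class, of $\max_{(i,k)\in Z}P_z(i,k)$. There are at most $C$ such numbers. Choose $\eta_0\ll\epsilon$ and $\eta_{s+1}\ll\eta_s$. Each of the numbers lies in at most two of the intervals $[\eta_{s+1},\sqrt{\eta_s}]$. So, for some $s\le C$, this interval contains none of them. Put $\eta=\eta_s$ and $\zeta=\eta_{s+1}$, and choose $\theta\ll\zeta$. Then $1/\theta=\operatorname{poly}(1/\epsilon)$, and the following holds.

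(S) Every internal word is similar to an internal word in which all entries that were at most $\sqrt\eta$ are less than $\zeta$.

For fixed $r$, call a word *tame* if it is a concatenation of $\operatorname{poly}(1/\theta)$ words, each of which is internal or an $(r+1)$-piece.

**Lemma 5.1.** *Let $uyu'$ be a loop and $\xi\in\Delta$. Some tame word of length divisible by $q$ takes $\xi\Pi$ to $\xi G\Pi+O(\zeta)$.*

*Proof.* Put $V=(u^\circ)^myu'u^\circ$ and $n=|V|$. Then $\Pi P_V=G\Pi+O(\theta)$, and the rows of $P_V$ indexed by $R_j$ equal $\pi_j+O(\eta)$. By Lemma 2.2,
$$f(e_i,V)=O(\eta),\qquad e_iP_{V^\circ}=\pi_j+O(\eta),\qquad i\in R_j.\tag{4}$$

Let $T_t^j$ be the set reached from $R_j$ by the first $t$ letters of $V^\circ$. Because $P_{u^\circ}$ is positive on $R_j\times R_j$, the final factor of $V$ ensures that $R_j\subseteq T_n^j$. For the same reason, the initial factor ensures that, for $t\ge m|u|$, every state of $T_t^j$ is reached from every state of $R_j$.

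*Step 1: grouping the indices.* In each lane that contains supports, take the gathering word for all of its indices. Give these words a common length, and run them in parallel as a word $u_*$. Call a lane *open* if $V^\circ u_*$ connects two distinct indices in it.

In an open lane, (4) and (S) turn $V^\circ u_*$ into an $O(\zeta)$-leak for the frame $u_*$. By Lemma 4.1, an internal word can then redistribute the mass of that lane arbitrarily among its $\pi_j$, with error $O(\zeta)$. Here and below, whenever we operate on one lane, the other lanes run holding words.

If $R_j$ lies in a lane that is not open, then $u_*$ takes every state of $T_n^j$ to $\pi_j+O(\theta)$. Consequently, the sets $T_t^j$ belonging to that lane are disjoint at every time $t$.

Form one *group* from the indices of each open lane, and let every other index be a group by itself. For a group $g$, let $T_t^g=\bigcup_{j\in g}T_t^j$. For each $t$ these sets are disjoint, and we denote their union by $T_t$. A bar over a vector indexed by $1,\dots,r$ denotes its vector of group sums.

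*Step 2: a balance equation.* An *event* is a pair $\alpha=(t,c)$ such that $c\in T_t$ and $V$ takes an exit at $c$ in period $t+1$. Its *source* $g(\alpha)$ is the group with $c\in T_t^{g(\alpha)}$. Necessarily $t\ge m|u|$. Let $\omega_\alpha$ be the probability of being at $c$ at time $t$, under $V$ from $\xi\Pi$. By (4), $\sum_\alpha\omega_\alpha\le1$.

Let $V^*$ use the decisions of $V^\circ$ on the sets $T_t$ and those of $V$ elsewhere. Let $\psi_t(i)$ be the vector of probabilities of ending in the sets $T_n^g$, under $V^*$ from state $i$ at time $t$. Then $\psi_t=e_g$ on $T_t^g$. Let $h_\alpha$ be the expectation of $\psi_{t+1}$ after the exit at $\alpha$.

The words $V$ and $V^*$ differ only at events. Telescoping the expectation of $\psi_t$ under $V$, and using $R_j\subseteq T_n^j$, gives
$$\overline{\xi G}-\bar\xi=\sum_\alpha\omega_\alpha\bigl(h_\alpha-e_{g(\alpha)}\bigr)+O(\theta).\tag{5}$$
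Summing the coordinates of (5) gives
$$\sum_\alpha\omega_\alpha(1-\|h_\alpha\|)=O(\theta).\tag{6}$$

*Step 3: performing one event in isolation.* Let $\alpha=(t,c)$ have source $g$, and choose $j\in g$ with $c\in T_t^j$. By (4) and Lemma 2.2, the first $t$ letters of $V^\circ$ lead from each state of $R_j$ to $c$ with probability $O(\eta)$. This probability is positive and at most $\sqrt\eta$. Applying (S) and then Lemma 2.1, we obtain an internal word $z$, similar to this prefix, with
$$\mu^C\zeta\le\lambda_\alpha\equiv(\pi_jP_z)(c)\le\zeta.$$

Starting from any mixture $\xi'\Pi$, proceed as follows.

(a) If $g$ is an open lane, gather all of its mass on $\pi_j$.

(b) Apply $z$. Then apply letter $t+1$ of $V^*$, modified to take the exit at $c$.

(c) Continue with $V^*$. Stop at the first time $s\ge t+1$ at which the mass that took this exit has conditional probability less than $\theta$ of being outside $T_s$. If there is no such time, stop at $s=n$.

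(d) Apply the remaining letters of $V^\circ$, then $u_*$, and then $u$.

The total length is divisible by $q$. After $z$, the mass of each group lies in its own set $T_t^{g'}$, up to $O(\theta)$. Hence the mass taking the exit is $\bar\xi'_g\lambda_\alpha+O(\theta)$. All other mass returns to the distributions of its own group, up to $O(\theta)$.

The mass that takes the exit ends with conditional distribution $\kappa_\alpha\Pi+O(\theta)$, for some $\kappa_\alpha\in\Delta$ independent of $\xi'$. By (c), $\bar\kappa_\alpha\ge h_\alpha-O(\theta)$ in every coordinate. The overall result is therefore within $O(\theta)$ of a mixture whose group sums are
$$\bar\xi'+\bar\xi'_g\lambda_\alpha(\bar\kappa_\alpha-e_g).\tag{7}$$
Also, $\|\bar\kappa_\alpha-h_\alpha\|\le1-\|h_\alpha\|+O(\theta)$. By (6), equation (5) remains valid with $\bar\kappa_\alpha$ in place of $h_\alpha$.

We claim that the word in (a)–(d) is tame. Only (c) requires an argument, and only if $s>t+1$. Let $y^*$ be the word used there, without its last letter. Its block from $T_{t+1}$ to $T_{s-1}$ is stochastic, and is a factor of the block of $V^\circ$ from $T_0$ to $T_n$. By (4), it has $d_r\ge1/2$. Moreover, some state outside $T_{t+1}$ is taken by $y^*$ outside $T_{s-1}$ with probability at least $\theta$. Adjoin this row to $r$ rows attaining $d_r$, and sum the block triangular minors that have exactly one column outside $T_{s-1}$. This gives $d_{r+1}(y^*)\ge\theta/2$, and the claim follows from (P1).

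*Step 4: combining the events.* By Carathéodory's theorem, we may suppose that the modified equation (5) has at most $r+1$ nonzero weights, with total at most one. Start from $\xi\Pi$. As long as some event has remaining weight at least $\zeta$ and its source has mass at least $\zeta$, perform Step 3 for it. Then subtract the amount $\bar\xi'_g\lambda_\alpha$ in (7) from its weight.

This amount lies between $\mu^C\zeta^2$ and $\zeta$. Hence the procedure stops after $O(\zeta^{-2})$ operations, with accumulated error $O(\theta\zeta^{-2})=O(\zeta)$. Let $\xi'\Pi$ be the final mixture, and discard the remaining weights that are less than $\zeta$. What is left of the sum in (5) is a vector $\rho$ with
$$\overline{\xi G}=\bar\xi'+\rho+O(\zeta).$$
The coordinates of $\rho$ sum to zero, and they can be negative only at groups with $\bar\xi'_g<\zeta$. At those groups, $\overline{\xi G}\ge0$ forces $\rho_g\ge-O(\zeta)$. Hence $\rho=O(\zeta)$.

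All group sums are now correct within $O(\zeta)$. Finish by redistributing the mass of each open lane once, as in Step 1. □

We can now prove our main result.

**Theorem 5.1 (Polynomial Horizon).** *There is an integer $K$, computable from $m$, with the following property. Consider any MDP with $m$ states, finite decision sets, and time-invariant transition probabilities whose positive values are at least $\mu\in(0,1/2]$. Let $\sigma_0$ be any distribution, and let $0<\epsilon<1$.*

(a) *For every word $w$, there is a word $w'$ with $|w'|\le(\mu\epsilon)^{-K}$, $|w'|\equiv|w|\pmod q$, and $\|\sigma_0P_w-\sigma_0P_{w'}\|\le\epsilon$.*

(b) *If $N,N'\ge(\mu\epsilon)^{-K}$ and $N\equiv N'\pmod q$, then every point of $S_N$ is within $\epsilon$ of $S_{N'}$.*

*Proof.* We prove (a) for $r$-pieces by downward induction on $r$, the case $r=m+1$ being trivial. Choose $\eta,\zeta,\theta$ as above, and decompose $w$ by (P2) and Lemma 3.4.

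Suppose that the original word enters a loop $uyu'$ with distribution $\sigma$. Replace $y$ by the word of Lemma 5.1 for $\xi=\sigma H$. By (1), this changes the output by $O(\zeta)$. Doing so for every loop gives a tame word of congruent length, with total error $O(\zeta/\eta)\le\epsilon/2$.

This word has $n=\operatorname{poly}(1/\epsilon)$ factors, each internal or an $(r+1)$-piece. Replace each of them, for the distribution with which it is entered, at accuracy $\epsilon/(2n)$. Theorem 4.1 handles the internal factors, and the induction hypothesis handles the others. The resulting length is $\operatorname{poly}(1/\epsilon)$, which proves (a).

For (b), choose $\theta\ll\epsilon$ anew. Keep the first $N(\theta)$ letters of a word of length $N$, and shorten the rest by (a) at accuracy $\epsilon/2$. Then lengthen the result to $N'$ by Lemma 3.3. This is possible once $K$ is large enough. □

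**Corollary 5.1.** *Given a finite MDP with rational, time-invariant transition probabilities, rational distributions $\sigma_0$ and $\tau$, and a rational $\epsilon>0$, one can compute $\inf_w\|\sigma_0P_w-\tau\|$ within $\epsilon$, together with a word that comes within $\epsilon$ of the infimum.*

*Proof.* Examine all words up to the length in Theorem 5.1(a). □

The next corollary answers the question of §1. Its conclusion gives the state requirements (iiia) and (iiib) of [16, Definition 3.2], with a delay that does not depend on $k$.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose the following. For all strategies $x,y$, all $k$, and all $\epsilon>0$, some strategy $z$ agrees with $y$ through period $k$ and satisfies $\|\sigma_j(z)-\sigma_j(x)\|<\epsilon$ for some $j\ge k$. Then, for $0<\epsilon<1$, the strategy $z$ can be chosen so that this inequality holds for all $j\ge k+\lceil(\mu\epsilon)^{-K'}\rceil$, where $K'$ is computable from $m$.*

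*Proof.* Choose $\theta\ll\epsilon$, and let $l=\lceil(\mu\epsilon)^{-K'}\rceil$ with $K'$ large. By Lemma 3.3, periods $k+1,\dots,k+l$ of $x$ form a word $w_1uw_2$ in which $u$ is a $\theta$-frame. Let $x'$ follow $x$ through the end of $u$, and then follow $a\ell\ell\ell\cdots$.

By hypothesis, from $\sigma_k(y)$ we can come within $\theta$ of the path of $x'$. Then copy $x'$ until a copy of $\ell$ ends after time $k+l$, and apply $bw_2$. This leads from $\sigma_k(y)$ to $\sigma_{k+l}(x)+O(\theta)$, in a number of periods that is at least $l$ and is congruent to $l$ modulo $q$. By Theorem 5.1(b), exactly $l$ periods suffice, at an additional error of $\epsilon/2$. Follow $x$ thereafter. □

**6. Discussion.** The exponent produced by our proof is very large, and we do not claim that polynomial growth in $1/\epsilon$ is necessary. We do not know whether the logarithmic delay obtained in [16] under ergodicity, or a power of it, is valid for every finite homogeneous MDP. The main loss in our argument occurs in Lemma 3.1, where a frame is found by the pigeonhole principle.

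Corollary 5.2 concerns only the state requirements of near reachability. The cost requirement of [16] asks for a bound that is uniform in $\epsilon$, and this does not follow from a bound on the delay. It would be of interest to characterize the transition structures for which it holds under all bounded costs.

**Appendix A. Existence of frames.** We use two classical results. First, a stochastic idempotent of rank $r$ has the form $H\Pi$, where the rows $\pi_j$ of $\Pi$ are distributions with disjoint supports $R_j$, and $H$ is stochastic with rows $e_j$ on $R_j$ (Doob [6]).

Second, let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $F_2$ vanishes wherever $F_1$ does. Then $|F_2|^n\le n|F_1|$ for some positive integer $n$, provided $|F_2|\le1$. This is the Łojasiewicz inequality (Bochnak et al. [3, §2.6]). When the defining formulas have rational coefficients, such an $n$ can be found by search, because the first-order theory of the reals is decidable.

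**Lemma A.1.** *Let $A$ and $X$ be stochastic matrices with at most $m$ rows and columns, with $X$ square. If $d_r(A)\ge1/2$, $d_{r+1}(X)\le\gamma$, and $\|AX-A\|\le\gamma$, then $X$ is within $C\gamma^{1/C}$ of a stochastic idempotent of rank $r$.*

*Proof.* If $\gamma=0$, then $X$ has rank at most $r$ and fixes the row space of $A$, which has dimension at least $r$. The two row spaces therefore coincide, and $X$ is an idempotent of rank $r$. Now apply the Łojasiewicz inequality on the set of pairs with $d_r(A)\ge1/2$. Take $F_1=d_{r+1}(X)+\|AX-A\|$, and let $F_2$ be half the distance from $X$ to the stochastic idempotents of rank $r$. □

*Proof of Lemma 3.1.* Choose $\gamma\ll\theta$. Cut $w$ successively into shortest nonempty blocks with $d_{r+1}<\gamma$, leaving a remainder. By (P1), each block and the remainder have $|\cdot|_{r+1}=O(\log(1/\gamma))$.

Classify the ends of the blocks by their time modulo $q$, and by the cell of a grid of mesh $\gamma/m$ that contains the matrix of the prefix. There are $\operatorname{poly}(1/\gamma)$ classes. For a suitable $n(\theta)=\operatorname{poly}(1/\theta)$, one class is large enough for Ramsey's theorem to give three of its members such that the three factors between them are similar. Let $u$ be the factor between the first two. Then $uu\sim u$, and $q$ divides $|u|$.

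Apply Lemma A.1 to $X=P_u$ and the matrix $A$ of the preceding prefix. We obtain $\|P_u-H\Pi\|\le\gamma'$, where $\gamma'=C\gamma^{1/C}$.

It remains to adjust the supports. By Lemma 2.2, $f(\pi_j,u)=O(\gamma')$. A state $i$ with $\pi_j(i)\ge1/m$ therefore has $f(e_i,u)=O(\gamma')<1$, so it lies in a lane $L$. From $i$, the word $u$ ends in $L$ with probability $1-O(\gamma')$. Hence $\pi_j(L)=1-O(\gamma')$.

Apply Lemma 2.2 again, now to each state of $R_j\cap L$. The corresponding rows of $P_{u^\circ}$ are within some $\gamma''=O(\gamma')$ of $\pi_j$. Remove from $R_j$ the states outside $L$ and those of weight at most $\gamma''$, and renormalize $\pi_j$. Both conditions of Definition 3.1 now hold with accuracy $O(\gamma')\le\theta$. □

**Appendix B. An example with two initial distributions.** In Theorem 5.1, the shorter word depends on $\sigma_0$. We show that this dependence cannot be removed. The amplification by repeated trials follows the idea of Gimbert and Oualhadj [11]. The additional ingredient is a second process that forces all states to use the same command.

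**Theorem B.1.** *There are an integer $m$ and a rational $\alpha>0$ such that no algorithm, given a rational homogeneous MDP with $m$ states and three states $s_0,g,h$, distinguishes the cases in which*
$$\sup_w\ \min\{P_w(s_0,g),\,P_w(h,h)\}$$
*equals one from those in which it is at most $1-\alpha$. Consequently, the analogue of Theorem 5.1(a) for two initial distributions and a common word admits no bound computable from the data and $\epsilon$.*

*Proof.* Consider a rational probabilistic automaton with state set $Q$, input symbols $0$ and $1$, initial distribution $\nu$, accepting set $F$, and threshold $\lambda\in(0,1)$. It is undecidable whether some input $v$ has acceptance probability $A(v)>\lambda$, even when $|Q|$ is a suitable fixed number (Blondel and Canterini [2]).

Add a resting state $s_0$, a timer state $t$, and absorbing states $g$ and $b$. Define four commands.

- Commands $0$ and $1$ act on $Q$ as in the automaton, and fix $s_0$ and $t$.
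- *Repeat* sends $F$ to $\nu$, sends $Q\setminus F$ to $s_0$, and fixes $s_0$. It keeps $t$ with probability $\lambda$, and otherwise sends it to $s_0$.
- *Settle* sends $F$ to $g$ and $Q\setminus F$ to $s_0$. It sends $t$ to $b$ with probability $\lambda$, and otherwise to $s_0$. It sends $s_0$ to $\nu$ or to $t$, with probability $1/2$ each.

As the last part of every command, half of the mass in $Q\cup\{t\}$ moves to $s_0$. Starting from $s_0$, at least half of the unabsorbed mass is thus always at $s_0$.

Suppose that inputs $v_1,\dots,v_k$, separated by *repeat*, occur between two consecutive uses of *settle*. The masses then absorbed at $g$ and $b$ are in the ratio $\prod_iA(v_i):\lambda^k$. If some $A(v)>\lambda$, repeated trials with large $k$ bring the mass at $g$ arbitrarily close to one. Otherwise, the mass at $g$ never exceeds the mass at $b$.

To form the MDP, add states $h$ and $h'$, and a *gate* $(s,c)$ for each $s\in Q\cup\{s_0,t\}$ and each command $c$. At $s$, decision $c$ leads to $(s,c)$. At a gate $(s,c)$, one may either execute $c$ from $s$ or go to $h$. At $h$, decision $c$ leads to $h'$ with probability $1/2$, and to each gate $(s,c')$ with $c'\ne c$ with probability $\kappa=1/(6|Q|+12)$. State $h'$ leads to $h$. A *round* consists of two periods. Put $\alpha=\kappa/100$.

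Any sequence of commands can be carried out with $P_w(h,h)=1$. In each round, choose the same $c$ everywhere, execute at the gates $(s,c)$, and go to $h$ from the other gates. Thus the supremum is one if some $A(v)>\lambda$.

Now suppose that $A(v)\le\lambda$ for all $v$, and that some $w$ makes both probabilities at least $1-\alpha$. Then $|w|$ is even. Consider the distributions $\sigma$ and $\sigma'$ of the processes started at $s_0$ and $h$. Their overlap $\sum_i\min\{\sigma(i),\sigma'(i)\}$ is nondecreasing in time and is at most $2\alpha$ at the end. It is therefore at most $2\alpha$ throughout.

Take the longest initial sequence of rounds in which the second process executes no command. In these rounds, the first process obeys the commands chosen at $h$, except for the mass that has joined the second process. That mass is at most $2\alpha$. The first process has at most $\alpha$ at $b$. Under exact obedience it would thus have at most $3\alpha$ at $b$, and hence at most $3\alpha$ at $g$. It follows that it actually has at most $3\alpha$ at $g$ and at least $1/2-5\alpha$ at $s_0$. In particular, another round follows.

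After that round, the second process has at least $1/2$ at $h$ and at least $\kappa/2$ in $\{s_0,g,b\}$. It therefore has at least $\kappa/2-\alpha$ at $s_0$. The mass of the first process that was at $s_0$ has either gone entirely to $h$, or left at least half of itself at $s_0$. In either case the overlap exceeds $2\alpha$, which is a contradiction.

Finally, a computable horizon for two initial distributions would distinguish the two cases by a finite search. □

**References**

[1] Akshay, S., T. Antonopoulos, J. Ouaknine, J. Worrell. 2015. Reachability problems for Markov chains. *Inform. Process. Lett.* **115** 155–158.

[2] Blondel, V. D., V. Canterini. 2003. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* **36** 231–245.

[3] Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

[4] Chadha, R., V. A. Korthikanti, M. Viswanathan, G. Agha, Y. Kwon. 2011. Model checking MDPs with a unique compact invariant set of distributions. *Proc. QEST 2011*. IEEE.

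[5] de Alfaro, L. 1997. Formal verification of probabilistic systems. Ph.D. dissertation, Stanford University.

[6] Doob, J. L. 1942. Topics in the theory of Markoff chains. *Trans. Amer. Math. Soc.* **52** 37–64.

[7] Doyen, L., T. Massart, M. Shirmohammadi. 2019. The complexity of synchronizing Markov decision processes. *J. Comput. System Sci.* **100** 96–129.

[8] Doyen, L., M. van den Bogaard. 2022. Bounds for synchronizing Markov decision processes. arXiv:2204.12814.

[9] Fijalkow, N., H. Gimbert, E. Kelmendi, Y. Oualhadj. 2015. Deciding the value 1 problem for probabilistic leaktight automata. *Log. Methods Comput. Sci.* **11**(2).

[10] Gao, Y., A. Abate, L. Xie, K. H. Johansson. 2024. Distributional reachability for Markov decision processes: Theory and applications. *IEEE Trans. Automat. Control* **69**.

[11] Gimbert, H., Y. Oualhadj. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. *Proc. ICALP 2010*. Springer, Berlin.

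[12] Hartfiel, D. J. 1998. *Markov Set-Chains*. Springer, Berlin.

[13] Korthikanti, V. A., M. Viswanathan, G. Agha, Y. Kwon. 2010. Reasoning about MDPs as transformers of probability distributions. *Proc. QEST 2010*. IEEE, 199–208.

[14] Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

[15] Sonin, I. 1996. The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem). *Statistics, Probability and Game Theory*. IMS Lecture Notes Monogr. Ser. **30** 337–346.

[16] Wachs, A. O., I. E. Schochetman, R. L. Smith. 2011. Average optimality in nonhomogeneous infinite horizon Markov decision processes. *Math. Oper. Res.* **36** 147–164.
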